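\documentclass[leqno]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\begin{document}

\title{Markovian Double Barrier Reflected BSDEs beyond Quadratic Growth:
a Sharp Integral Test and a Mixed Zero-sum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markovian BSDEs with two bounded, completely separated barriers and a
generator of growth $|z|^2\psi(|z|)$, where $\psi$ is nondecreasing. The state
has a Lipschitz drift and a volatility depending only on time. The generator is
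Lipschitz in $(x,y)$ and locally Lipschitz in $z$. We prove that a solution
exists if the data have, in the space variable, a concave modulus of continuity
$\omega$ with $\int_0^1\omega'\psi(c\omega')\,dr<\infty$ for all $c>0$. It is
unique among the solutions given by a continuous function of time and state with
such a modulus. The test is sharp. If it fails, the state is Brownian and the
generator is positive of order $|z|^2\psi(|z|)$ for large $z$, we construct
time-dependent barriers of modulus $O(\omega)$ for which the equation with
terminal value $0$ has no solution. In particular, for continuous barriers the
quadratic growth assumption cannot be relaxed by any unbounded factor $\psi$. We
apply this to a game of drift control and stopping with effort cost $|\alpha|^q$,
$1<q<2$: its value process is a semimartingale for all bounded separated payoffs
that are $\gamma$-H\"older in space if and only if $\gamma>2-q$.
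\end{abstract}

\textbf{AMS Classification subjects:} 60G40, 60H10, 49L25, 91A15.

\section{Introduction}

A game option \cite{Ki} may be exercised by its holder and cancelled by its
writer. Its price is the value of a zero-sum stopping game. The usual way to
study this value is to show that it solves a backward stochastic differential
equation reflected between the two payoffs (RBSDE). This makes the value a
semimartingale, whose martingale part provides the hedge.

Suppose now that the holder can also act on the drift of the underlying Brownian
motion, and that a drift $\alpha$ costs $|\alpha|^q/q$ per unit of time. The
generator of the RBSDE becomes $|z|^p/p$, where $1/p+1/q=1$. The case $q=2$ is the
dual form of the risk-sensitive criterion. When $q<2$, large efforts are cheaper
and the generator is superquadratic. The game still has a value, and we ask
whether this value still solves the RBSDE.

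Equations with two barriers go back to Cvitani\'c and Karatzas \cite{CK}.
Hamad\`ene and Hassani \cite{HH1} solved them for Lipschitz generators and
completely separated barriers. Following the work of Kobylanski \cite{K},
quadratic generators were treated in \cite{BHM,HH2}, and a random coefficient in
front of $|z|^2$ was allowed in \cite{EH}. Hamad\`ene, Rotenstein and
Z\u{a}linescu \cite{HRZ} use such equations as the payoffs of a mixed zero-sum
game, and identify its lower and upper values with the viscosity solutions of two
Isaacs equations with obstacles. Their data are Markovian, bounded and continuous,
and their generator has quadratic growth. The present paper examines how far this
growth condition can be relaxed.

Without barriers, Markovian equations have no such limitation. Delbaen, Hu and Bao
\cite{DHB} showed that a convex superquadratic BSDE may have no bounded solution
for a general bounded terminal value, but that it has one for every bounded
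continuous function of a Brownian state. Further superquadratic results without
reflection are in \cite{R,MR,CN}. One might therefore expect that the RBSDEs of
\cite{HRZ}, at least without controls, remain solvable for superquadratic
generators.

We show that they do not, and we find the exact amount of regularity that restores
solvability. For a generator of growth $|z|^2\psi(|z|)$ and data with modulus of
continuity $\omega$, the condition is
\begin{equation}
\int_0^1\omega'(r)\,\psi\bigl(c\,\omega'(r)\bigr)\,dr<\infty
\qquad\text{for every }c>0. \label{test}
\end{equation}
It holds for all $\omega$ exactly when $\psi$ is bounded, and it holds for all
$\psi$ when $\omega$ is Lipschitz. For $|z|^2\log(e+|z|)$ it is Dini continuity,
and for $|z|^p$ it is $\omega'\in L^{p-1}(0,1)$. We prove existence under
(\ref{test}), and uniqueness in a natural Markovian class, for generators that
need not be convex. In these two results the volatility does not depend on the
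state, and controls may enter only through the generator. When (\ref{test})
fails, we construct barriers at constant distance from each other for which, with
a Brownian state and a generator bounded below by the given growth, the value
process is not a semimartingale on any time interval. Value processes that are not
semimartingales are known to arise when Mokobodzki's condition fails \cite{KR}. In
our example that condition holds.

Several ideas come from elsewhere. The treatment of Lipschitz data, by truncating
the generator and bounding $Z$, follows \cite{R,CN}. The exponent $(p-2)/(p-1)$,
which (\ref{test}) produces for H\"older moduli, is the familiar scaling exponent
of superquadratic Hamilton--Jacobi equations \cite{CLP,Ci}. Interpolation against
a H\"older norm is a standard way to absorb the gradient term in those equations
(see \cite{G,Ci}). Our Proposition \ref{interp} is a stochastic inequality of this
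kind, valid for any modulus and involving only the total variation of the drift.
The counterexample uses potentials of Cantor-type measures and was suggested by
Wolff's inequality \cite{HW}. We know of no earlier solvability criterion for
superquadratic equations with two barriers.

Section 2 collects the basic notions. Section 3 states the results and Section 4
proves them. Section 5 returns to the game described above.

\section{Preliminaries. Notations. Hypotheses}

We fix $T>0$ and a $d$-dimensional Brownian motion $W$ with its augmented natural
filtration $(\mathcal F_t)$. We write $\|\cdot\|$ for the supremum norm, and
$|A|_s$ for the total variation of a process $A$ between the initial time and $s$.
The letter $C$ denotes a constant that may change from line to line.

\begin{definition}
Let $L\le U$ be bounded continuous adapted processes on $[t,T]$, let $\xi$ be
$\mathcal F_T$-measurable with $L_T\le\xi\le U_T$, and let $F$ be a progressively
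measurable generator. A solution of the RBSDE with data $(F,\xi,L,U)$ is a
progressively measurable quadruple $(Y,Z,K^+,K^-)$ such that, a.s., $Y$ is
continuous, $K^\pm$ are continuous, nondecreasing and null at $t$, the function
$|Z_s|^2+|F(s,Y_s,Z_s)|$ is integrable on $[t,T]$, and
\begin{gather*}
dY_s=-F(s,Y_s,Z_s)\,ds-dK^+_s+dK^-_s+Z_s\,dW_s,\qquad Y_T=\xi,\\
L\le Y\le U,\qquad \int_t^T(Y_s-L_s)\,dK_s^+=\int_t^T(U_s-Y_s)\,dK_s^-=0 .
\end{gather*}
\end{definition}

No moment is required of $Z$ or $K^\pm$. By \cite[Theorem 3.7]{HH1}, there is a
unique solution when $L<U$ on $[t,T]$, $F$ is uniformly Lipschitz in $(y,z)$ and
$F(\cdot,0,0)$ is bounded. We need the following standard comparison estimate, in
which the constant does not depend on $C_2$.

\begin{lemma}[comparison]\label{comp}
For $i=1,2$, let $(Y^i,Z^i,K^{i,\pm})$ be a solution with data
$(F^i,\xi^i,L^i,U^i)$. Suppose that, for constants $\varepsilon,C_1,C_2\ge0$, each
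of $\xi^1-\xi^2$, $L^1-L^2$ and $U^1-U^2$ is at most $\varepsilon$, and that
\[
F^1(s,Y^1_s,Z^1_s)-F^2(s,Y^2_s,Z^2_s)\le
\varepsilon+C_1|Y^1_s-Y^2_s|+C_2|Z^1_s-Z^2_s| .
\]
Then $Y^1\le Y^2+(1+T)e^{C_1T}\varepsilon$.
\end{lemma}

\begin{proof}
Let $D=Y^1-Y^2$, fix $s$, and let $\tau\le T$ be the first time after $s$ at which
$D\le\varepsilon$. On $[s,\tau)$ we have $Y^1>L^1$ and $Y^2<U^2$, so $K^{1,+}$ and
$K^{2,-}$ are constant there. Girsanov's theorem, with a drift of size $C_2$ in
the direction of $Z^1-Z^2$, gives an equivalent probability under which
$e^{C_1(r-s)}D_r+\varepsilon\int_s^re^{C_1(a-s)}da$ is a local submartingale on
$[s,\tau]$. This process is bounded, and optional stopping gives the claim.
\end{proof}

Throughout the paper $\psi:[0,\infty)\to[1,\infty)$ is continuous and
nondecreasing, and
\[
f(r):=r^2\psi(r).
\]

\begin{definition}
A \emph{modulus} is a bounded, continuous, concave, nondecreasing function
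$\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Its right derivative is
denoted by $\omega'$. It is \emph{admissible} if it satisfies (\ref{test}). A
function $v$ on $[0,T]\times\R^n$ \emph{has modulus} $\omega$ if
$|v(t,x)-v(t,y)|\le\omega(|x-y|)$ for all $t,x,y$.
\end{definition}

Since $\omega$ is bounded, the integral in (\ref{test}) may equally be taken over
$(0,\infty)$. Multiples of an admissible modulus are admissible. Concavity gives
$\omega(Cr)\le C\omega(r)$ for $C\ge1$, and $\omega(r)\ge\omega(1)(r\wedge1)$.

Let $v$ be bounded and continuous, with modulus $\omega$. For $\lambda>0$ put
\[
v_\lambda(t,x)=\inf_y\{v(t,y)+\lambda|x-y|\},\qquad
v^\lambda(t,x)=\sup_y\{v(t,y)-\lambda|x-y|\}.
\]
These functions are continuous and $\lambda$-Lipschitz in $x$, have modulus
$\omega$, and take values in $[\inf v,\sup v]$. Moreover
$v-e(\lambda)\le v_\lambda\le v\le v^\lambda\le v+e(\lambda)$, where
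\begin{equation}
e(\lambda):=\sup_{r\ge0}\,(\omega(r)-\lambda r)
\le\int_{\{\omega'>\lambda\}}\omega'(r)\,dr . \label{elambda}
\end{equation}
In particular $e(\lambda)\le\|\omega\|$, and $e(\lambda)\to0$ as
$\lambda\to\infty$.

\section{Main results}

\subsection{The setting of the problem}

The state $X=X^{t,x}$ solves $dX_s=b(s,X_s)\,ds+\sigma(s)\,dW_s$ on $[t,T]$, with
$X_t=x\in\R^n$. We use the following hypotheses.

\begin{enumerate}
\item[(H1)] The functions $b:[0,T]\times\R^n\to\R^n$ and
$\sigma:[0,T]\to\R^{n\times d}$ are continuous, and $b$ is Lipschitz in $x$,
uniformly in $t$.

\item[(H2)] The functions $g:\R^n\to\R$ and $h,h':[0,T]\times\R^n\to\R$ are
bounded and continuous and have a common modulus. They satisfy $h<h'$ and
$h(T,\cdot)\le g\le h'(T,\cdot)$.

\item[(H3)] The generator $F(t,x,y,z)$ is continuous and
$|F|\le C(1+f(|z|))$. It is Lipschitz in $(x,y)$, uniformly in $(t,z)$, and
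Lipschitz in $z$ on bounded sets, uniformly in $(t,x,y)$.
\end{enumerate}

The matrix $\sigma$ may be degenerate. As in \cite{HRZ}, $h'$ denotes the upper
barrier and not a derivative. Having a common modulus amounts to uniform
continuity in $x$, uniformly in $t$. We study the RBSDE on $[t,T]$ with data
\begin{equation}
\bigl(F(\cdot,X^{t,x},\cdot,\cdot),\ g(X^{t,x}_T),\ h(\cdot,X^{t,x}),\
h'(\cdot,X^{t,x})\bigr). \label{R}
\end{equation}
The associated double obstacle equation is
\begin{equation}
\min\Bigl\{u-h,\ \max\bigl\{-\partial_tu-\tfrac12{\rm Tr}(\sigma\sigma^TD^2u)
-b\cdot Du-F(t,x,u,Du\,\sigma),\ u-h'\bigr\}\Bigr\}=0, \label{I}
\end{equation}
with $u(T,\cdot)=g$. Viscosity solutions are understood as in \cite{CIL,HRZ}. When
$F$ is a sup-inf over two control sets, (\ref{I}) is the Isaacs equation of a game
in which the controls act through the generator. The next proposition solves it
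with no restriction on the modulus.

\begin{proposition}\label{value}
Assume (H1) and (H3).
\begin{enumerate}
\item[(i)] If $g,h,h'$ satisfy (H2) and are Lipschitz in $x$, uniformly in $t$,
then (\ref{R}) has exactly one solution with $Z$ bounded. It is of the form
$Y_s=u(s,X^{t,x}_s)$, where $u$ is bounded, continuous and Lipschitz in $x$.
\item[(ii)] The map $(g,h,h')\mapsto u$ has a unique extension to all data
satisfying (H2) that is continuous for the supremum norm. The function $u$ is a
continuous viscosity solution of (\ref{I}). If the data have modulus $\omega$,
then $u$ has modulus $C\omega$, where $C$ depends on $g,h,h'$ only through
$\omega$ and a bound on their norms.
\end{enumerate}
\end{proposition}

We call $u$ the \emph{value function}. The question is whether $u(s,X_s)$ solves
the RBSDE.

\subsection{Results}

\begin{theorem}[Existence]\label{exist}
Assume (H1)--(H3), and suppose that $g,h,h'$ have a common admissible modulus.
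Then, for every $(t,x)$, the RBSDE (\ref{R}) has a solution with
$Y_s=u(s,X_s^{t,x})$, and the value function $u$ has an admissible modulus.
\end{theorem}

\begin{theorem}[Uniqueness]\label{uniq}
Assume (H1)--(H3) and fix $(t,x)$. Suppose that a solution of (\ref{R}) satisfies
$Y_s=v(s,X^{t,x}_s)$, where $v$ is bounded and continuous and has an admissible
modulus. Then $Y_s=u(s,X_s^{t,x})$. In particular there is at most one solution of
this form.
\end{theorem}

Some restriction on the solution is needed here. Even without barriers, a convex
superquadratic BSDE that has a bounded solution has infinitely many
\cite[Theorem 3.3]{DHB}.

\begin{theorem}[Non-existence]\label{nonex}
Let $n=d\ge1$, $b=0$ and $\sigma=I$. Let $\omega$ be a modulus that is not
admissible, and let $C_0\ge1$. There is a bounded function $h'$ with
$h'(T,\cdot)=0$ and
\[
|h'(t,x)-h'(s,y)|\le C\,\omega\bigl(|x-y|+|t-s|^{1/2}\bigr)
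\]
such that, with $h=h'-1$ and $g=0$, the following hold for all $t<T$ and
$x\in\R^d$.
\begin{enumerate}
\item[(i)] The process $U_s=h'(s,X_s^{t,x})$ is nowhere a semimartingale. That is,
if $t\le\tau_1\le\tau_2\le T$ are stopping times with $\PP(\tau_1<\tau_2)>0$, then
$U_{\cdot\wedge\tau_2}-U_{\cdot\wedge\tau_1}$ is not a semimartingale.
\item[(ii)] The RBSDE (\ref{R}) has no solution for any continuous generator such
that
\begin{equation}
F(t,x,y,z)\ge C_0^{-1}f(|z|)-C_0 . \label{lower}
\end{equation}
\item[(iii)] If $F$ satisfies (\ref{lower}) and (H3), the value function is
$u=h'$.
\end{enumerate}
\end{theorem}

Changing all signs gives the corresponding statement for generators with
$F\le-C_0^{-1}f(|z|)+C_0$, the roles of the barriers being exchanged.

\begin{corollary}\label{cor}
Let $n=d$, $b=0$ and $\sigma=I$. Let $F$ satisfy (H3) and (\ref{lower}), and fix
$t<T$ and $x$.
\begin{enumerate}
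\item[(i)] The RBSDE (\ref{R}) is solvable for all data in (H2) whose modulus is a
multiple of $\omega$ if and only if $\omega$ is admissible.
\item[(ii)] It is solvable for all data in (H2) if and only if $\psi$ is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems \ref{exist} and \ref{nonex}. If $\psi$ is bounded,
every modulus is admissible. Otherwise choose $\lambda_k\ge1$ with
$\psi(\lambda_k)\ge2^k$, and put $\omega(r)=\sum_{k\ge1}\min(\lambda_kr,2^{-k})$.
Then $\int\omega'\psi(\omega')\,dr\ge\sum_k2^{-k}\psi(\lambda_k)=\infty$.
\end{proof}

The data of Theorem \ref{nonex} are allowed in \cite{HRZ}, with control sets
reduced to a point. Hence, if the bound $C(1+|z|^2)$ on the generator in that
paper is multiplied by any unbounded $\psi(|z|)$, the cost functional can no
longer be defined.

\begin{remark}\label{examples}\rm
(a) For $f(r)\sim r^p$ with $p>2$, admissibility means
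$\omega'\in L^{p-1}(0,1)$. So $\min(r^\gamma,1)$, $0<\gamma\le1$, is admissible if
and only if $\gamma>\frac{p-2}{p-1}$. At the critical exponent, a modulus equal to
$r^{\frac{p-2}{p-1}}(\log\frac1r)^{-a}$ near $0$ is admissible if and only if
$a>\frac1{p-1}$.

(b) For $\psi(r)=\log(e+r)$, admissibility is the Dini condition
\[
\int_0^1\frac{\omega(r)}r\,dr=\int_0^1\omega'(r)\log\frac1r\,dr<\infty .
\]
Indeed $\omega'(r)\le\|\omega\|/r$, while $\log\frac1r\le2\log\omega'(r)$ outside
the set $\{\omega'\le r^{-1/2}\}$, whose contribution is finite.
\end{remark}

\section{Proofs}

\subsection{Lipschitz data}

\begin{lemma}\label{Zbound}
Assume (H1). Let $v$ be continuous and $\lambda$-Lipschitz in $x$, and suppose
that $Y_s=v(s,X_s)$ is a semimartingale with martingale part $\int Z\,dW$. Then
$|Z|\le\lambda\|\sigma\|$ a.e., where matrices carry the Euclidean norm.
\end{lemma}

\begin{proof}
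Fix a unit vector $\mathbf e$ and an interval $[s,s']$, and take partitions
$(t_i)$ of this interval with mesh tending to $0$. Write $\Delta_iY=a_i+c_i$,
where $c_i=v(t_{i+1},X_{t_i})-v(t_i,X_{t_i})$ is $\mathcal F_{t_i}$-measurable and
$|a_i|\le\lambda|\Delta_iX|$. The sums $\sum c_i^2$ are bounded in probability,
because $\sum(\Delta_iY)^2$ and $\sum|\Delta_iX|^2$ converge. So the stochastic
integral $\sum c_i\,\mathbf e\cdot\Delta_iW$ has a bracket tending to $0$, and it
tends to $0$ in probability. Computing the covariation of $Y$ and
$\mathbf e\cdot W$, and using the Cauchy--Schwarz inequality, we get
\[
\Bigl|\int_s^{s'}\mathbf e\cdot Z_r\,dr\Bigr|
=\lim\Bigl|\sum a_i\,\mathbf e\cdot\Delta_iW\Bigr|\le\lambda\|\sigma\|(s'-s).
\]
It remains to let $\mathbf e,s,s'$ range over countable dense sets.
\end{proof}

\begin{proof}[Proof of Proposition \ref{value}]
Let the data be $\lambda$-Lipschitz in $x$. Let $F_R$ be obtained from $F$ by
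projecting $z$ on the ball of radius $R$, so that $F_R$ is Lipschitz in $(x,y,z)$.
For such a generator and such data, the unique solution is $Y_s=u_R(s,X_s)$, where
$u_R$ is a continuous viscosity solution of (\ref{I}) with $F_R$ in place of $F$.
This is the uncontrolled case of \cite[Proposition 3.1, formula (3.8) and
Theorem 4.1]{BL}.

By Gronwall's lemma, $|X_s^{t,x}-X_s^{t,y}|\le C|x-y|$ on every path. Let $C_F$ be
the Lipschitz constant of $F$ in $x$. If the data have modulus $\omega$, Lemma
\ref{comp} gives
\begin{equation}
|u_R(t,x)-u_R(t,y)|\le C\min\{\lambda|x-y|,\ \omega(|x-y|)\}+CC_F|x-y|,
\label{modu}
\end{equation}
with $C$ independent of $R$ and of the data. By Lemma \ref{Zbound},
\begin{equation}
|Z|\le C(\lambda+C_F). \label{Zlip}
\end{equation}
For large $R$ the truncation is therefore inactive along the solution. It is also
inactive for test functions touching $u_R$, since their gradient at the contact
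point is bounded by the Lipschitz constant of $u_R$. We put $u=u_R$.

Lemma \ref{comp} gives uniqueness among solutions with bounded $Z$. It also shows
that $(g,h,h')\mapsto u$ is Lipschitz for the supremum norm, with a constant
independent of $\lambda$. General data are the uniform limit of the data
\begin{equation}
\bigl(g_k,\ h_k,\ (h')^k\bigr),\qquad k\ge1, \label{approx}
\end{equation}
defined as in Section 2. These satisfy (H2) with the same modulus, and
$h_k\le h<h'\le(h')^k$. This gives the extension, and the viscosity property
passes to uniform limits \cite{CIL}. The modulus of $u$ follows from (\ref{modu}),
the bound $h\le u\le h'$ and the inequality $r\wedge1\le\omega(r)/\omega(1)$.
\end{proof}

From now on $u_k$ and $(Y^k,Z^k,K^{k,\pm})$ denote the value function and the
solution attached to the data (\ref{approx}).

\subsection{An interpolation inequality}

The next estimate bounds a superquadratic integral of $Z$ by a quantity that is
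linear in the variation of the drift.

\begin{proposition}\label{interp}
Assume (H1). There is $\kappa>0$, depending only on $T$, $b$ and $\sigma$, with
the following property. Let $v$ be bounded and continuous, with modulus $\omega$,
and suppose that
\[
Y_s:=v(s,X^{t,x}_s)=Y_t+A_s+\int_t^sZ_r\,dW_r,\qquad t\le s\le T,
\]
where $A$ is continuous, adapted and of finite variation. Then, for every
$\mu\ge0$ and every stopping time $\tau\in[t,T]$ with $\E|A|_\tau<\infty$,
\begin{equation}
\E\int_t^\tau f(|Z_s|)1_{\{|Z_s|>\mu\}}\,ds\le
4\bigl(\|\omega\|+2\E|A|_\tau\bigr)
\int_{\{\kappa\omega'>\mu\}}\omega'\psi(\kappa\omega')\,dr . \label{key}
\end{equation}
If $v\ge0$, $Y_T=0$ and $\tau=T$, the term $\|\omega\|$ can be omitted.
\end{proposition}

\begin{proof}
Fix $\lambda,\eta>0$. Let $(\hat Y,\hat Z,\hat K^\pm)$ solve (\ref{R}) with
generator $0$, terminal function $v_\lambda(T,\cdot)$ and barriers
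$v_\lambda-\eta$ and $v^\lambda+\eta$. By (\ref{Zlip}) with $C_F=0$, we have
$|\hat Z|\le\kappa\lambda/2$ for a constant $\kappa$ as in the statement.

Both $Y$ and $\hat Y$ lie between these barriers, and $D=Y-\hat Y$ satisfies
$|D|\le e(\lambda)+\eta$. Moreover $D\ge0$ when $\hat K^+$ increases and $D\le0$
when $\hat K^-$ increases. Thus the term $2D\,(d\hat K^+-d\hat K^-)$ in It\^o's
formula for $D^2$ is nonnegative. After localization we obtain
\[
\E\int_t^\tau|Z-\hat Z|^2ds\le\E D_\tau^2+2(e(\lambda)+\eta)\,\E|A|_\tau .
\]
On $\{|Z|>\kappa\lambda\}$ we have $|Z|\le2|Z-\hat Z|$. Let $\eta\to0$, put
$m=\kappa\lambda$ and use (\ref{elambda}):
\[
\E\int_t^\tau|Z|^21_{\{|Z|>m\}}ds\le
4\bigl(\|\omega\|+2\E|A|_\tau\bigr)\int_{\{\kappa\omega'>m\}}\omega'\,dr .
\]
By monotone convergence this also holds for $m=0$. Integrate in $m$ against the
measure that has an atom of mass $\psi(\mu)$ at $\mu$ and equals $d\psi$ on
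$(\mu,\infty)$. This measure gives mass $\psi(r)1_{\{r>\mu\}}$ to $[0,r)$, and
(\ref{key}) follows.

The term $\|\omega\|$ comes only from $\E D_\tau^2$. If $v\ge0$ and $Y_T=0$, then
$0\le v_\lambda(T,X_T)\le v(T,X_T)=0$, so $D_T=0$.
\end{proof}

\subsection{Uniqueness}

We prove Theorem \ref{uniq}. Fix $k$, and let $\varepsilon_k$ be the uniform
distance between the data (\ref{approx}) and $(g,h,h')$. Let $C_1$ be the
Lipschitz constant of $F$ in $y$. Put $\rho_s=e^{(2C_1+2)(T-s)}$ and $D=Y-Y^k$,
and let $M$ be the least constant such that $D\le M\rho$ on $[t,T]$ a.s. We show
that $M\le\varepsilon_k$.

Suppose that $M>\varepsilon_k$. For $0<\eta\le(M-\varepsilon_k)/2$ set
\[
N=\bigl(D-(M-\eta)\rho\bigr)^+,\qquad\bar\eta=\eta\rho_0 .
\]
Then $0\le N\le\bar\eta$ and $N_T=0$, and $N$ is not identically zero. The process
$N$ is the value along $X$ of the nonnegative function
$\min\{(v-u_k-(M-\eta)\rho)^+,\bar\eta\}$. This function has modulus
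$\tilde\omega\wedge\bar\eta$, where $\tilde\omega$ is a multiple of the modulus of
$v$ that does not depend on $\eta$.

On $\{N>0\}$ we have $D>\varepsilon_k$, so $K^+$ and $K^{k,-}$ do not increase
there. By Tanaka's formula, $dN=dA+\zeta\,dW$ with $\zeta=1_{\{N>0\}}(Z-Z^k)$ and
\[
dA\ge1_{\{N>0\}}\Bigl((2C_1+2)(M-\eta)\rho-C_1M\rho
-|F(s,X,Y,Z)-F(s,X,Y,Z^k)|\Bigr)ds .
\]
The first two terms add up to at least $M$. Let $\Lambda\ge1$ bound $|Z^k|$. We
claim that
\[
|F(s,X,Y,Z)-F(s,X,Y,Z^k)|\le M+C'f(2|Z-Z^k|),
\]
with $C'$ independent of $\eta$. When $|Z-Z^k|\le\Lambda$, this follows from the
local Lipschitz condition and Young's inequality. Otherwise $|Z|$ and $|Z^k|$ are
at most $2|Z-Z^k|$, and it follows from the growth condition. Hence
$dA\ge-C'f(2|\zeta|)\,ds$, and so
\begin{equation}
|A|_\tau\le A_\tau+2C'\int_t^\tau f(2|\zeta_s|)\,ds . \label{var}
\end{equation}

We apply Proposition \ref{interp} to $N$, with $\mu=0$ and with $\psi(2\,\cdot)$
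in place of $\psi$. The integral in (\ref{key}) is then
\[
\Theta_\eta=\int_{\{\tilde\omega<\bar\eta\}}
\tilde\omega'\psi(2\kappa\tilde\omega')\,dr ,
\]
which tends to $0$ with $\eta$ by admissibility. Fix $\eta$ such that
$64C'\Theta_\eta\le\frac12$. Let $\tau$ be a stopping time at which $|A|_\tau$ and
$\int_t^\tau|\zeta|^2ds$ are bounded. Then $\E A_\tau\le\bar\eta$, and (\ref{var})
gives
\[
\E|A|_\tau\le\bar\eta+32C'\Theta_\eta\bigl(\bar\eta+2\E|A|_\tau\bigr).
\]
Thus $\E|A|_\tau\le3\bar\eta$, and letting $\tau\uparrow T$ gives
$\E|A|_T<\infty$.

It follows that $\int\zeta\,dW$ is a martingale and that $\E A_T=-N_t\le0$. Now
use (\ref{var}) at $\tau=T$ with the last assertion of Proposition \ref{interp}.
We get $\E|A|_T\le\frac12\E|A|_T$, so $A=0$. Then $N$ is a bounded martingale with
$N_T=0$, which is a contradiction.

The same argument applies to $Y^k-Y$. Therefore $|Y-Y^k|\le\varepsilon_k\rho_0$,
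and $Y_s=u(s,X_s)$ in the limit. The process $Y$ determines $Z$ and $K^+-K^-$.
Since $h<h'$, the measures $dK^+$ and $dK^-$ are mutually singular, so they are
determined too. \rule{0.5em}{0.5em}

\subsection{Existence}

We prove Theorem \ref{exist}. By Proposition \ref{value}, the functions $u_k$ and
$u$ share an admissible modulus $\bar\omega$, and $u_k\to u$ uniformly. Put
$Y_s=u(s,X_s)$, $L_s=h(s,X_s)$ and $U_s=h'(s,X_s)$. Let $A^k$ be the finite
variation part of $Y^k$.

\medskip
\emph{Step 1: the reflecting processes.} For $j\ge1$ let
\[
S_s=\frac j2\int_{s-1/j}^s(L+U)_{r\vee t}\,dr,\qquad
\tau_j=\inf\{s\ge t:(S_s-L_s)\wedge(U_s-S_s)\le1/j\}\wedge T .
\]
The paths of $L$ and $U$ are continuous and $L<U$, so a.s. $\tau_j=T$ for all
large $j$. The process $S$ is bounded, with a derivative bounded by $Cj$. Before
$\tau_j$, we have $Y^k-S\le-1/j$ when $K^{k,+}$ increases and $Y^k-S\ge1/j$ when
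$K^{k,-}$ increases. It\^o's formula for $(Y^k-S)^2$ therefore gives
\[
\frac2j\,\E\bigl(K^{k,+}_{\tau_j}+K^{k,-}_{\tau_j}\bigr)
\le Cj+C\,\E\int_t^{\tau_j}|F(s,X,Y^k,Z^k)|\,ds .
\]
Put $I_k=\E\int_t^{\tau_j}f(|Z^k|)\,ds$, which is finite because $Z^k$ is bounded.
Then $\E|A^k|_{\tau_j}\le C_j(1+I_k)$, with $C_j$ independent of $k$.

\medskip
\emph{Step 2: uniform integrability.} Proposition \ref{interp} now yields
\begin{equation}
\E\int_t^{\tau_j}f(|Z^k|)1_{\{|Z^k|>\mu\}}ds\le C_j(1+I_k)\Theta(\mu),\qquad
\Theta(\mu)=\int_{\{\kappa\bar\omega'>\mu\}}\bar\omega'\psi(\kappa\bar\omega')\,dr .
\label{UI}
\end{equation}
By admissibility, $\Theta(\mu)\to0$ as $\mu\to\infty$. Choosing $\mu$ with
$C_j\Theta(\mu)\le\frac12$ gives $I_k\le2Tf(\mu)+1$. So $I_k$ and the expected
variations in Step 1 are bounded in $k$. Returning to (\ref{UI}), we see that the
processes $f(|Z^k|)1_{[t,\tau_j]}$ are uniformly integrable for $ds\otimes d\PP$.

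\medskip
\emph{Step 3: passage to the limit.} It\^o's formula for $(Y^k-Y^m)^2$ gives
\[
\E\int_t^{\tau_j}|Z^k-Z^m|^2ds\le\|u_k-u_m\|^2
+2\|u_k-u_m\|\,\E\bigl(|A^k|_{\tau_j}+|A^m|_{\tau_j}\bigr).
\]
The right side tends to $0$ as $k,m\to\infty$. Hence $Z^k$ converges in measure to
a process $Z$, and the convergence holds in $L^2(ds\otimes d\PP)$ on each
$[t,\tau_j]$. By Vitali's theorem, $F(s,X,Y^k,Z^k)\to F(s,X,Y,Z)$ in
$L^1(ds\otimes d\PP)$ on each $[t,\tau_j]$. Along a subsequence,
$K^{k,+}-K^{k,-}$ thus converges a.s., uniformly on $[t,T]$, to
\[
K_s=Y_t-Y_s-\int_t^sF(r,X_r,Y_r,Z_r)\,dr+\int_t^sZ_r\,dW_r .
\]
By Fatou's lemma $\E|K|_{\tau_j}<\infty$ for each $j$, so $K$ has finite
variation. Let $K=K^+-K^-$ be its Jordan decomposition.

On a compact time interval where $Y>L$, we have $Y^k>L\ge h_k(\cdot,X)$ for large
$k$. So $K$ is nonincreasing on this interval and $K^+$ is constant on it. In the
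same way $K^-$ is constant on intervals where $Y<U$. Finally $L\le Y\le U$ and
$Y_T=g(X_T)$, so $(Y,Z,K^+,K^-)$ is a solution. \rule{0.5em}{0.5em}

\subsection{Non-existence}

We prove Theorem \ref{nonex}. The barrier will depend only on time and on the
first coordinate, so the construction takes place in dimension one. Write
\[
\cL=\partial_t+\tfrac12\partial_x^2,\qquad
[w]=\sup\frac{|w(t,x)-w(s,y)|}{\omega(|x-y|+|t-s|^{1/2})}.
\]
Fix $c>0$ with $\int\omega'\psi(c\omega')\,dr=\infty$. This forces
$\omega(r)/r\to\infty$ as $r\to0$.

The plan is as follows. We build small functions $\Phi$ with $\cL\Phi\ge0$ for
which $f(|\Phi_x|/2)$ has a large integral along the Brownian path. Such a
function is a subsolution with a large margin. We then use this margin to add a
drift of large variation, and we repeat the operation in every time interval. We
begin by discretizing the failure of the test.

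\begin{lemma}\label{levels}
There are sequences $(\lambda_j)_{j\ge0}$ and $(\delta_j)_{j\ge0}$ of integer
powers of $2$ such that, with $\rho_j=\delta_j/\lambda_j$,
\begin{gather}
\lambda_{j+1}\ge4\lambda_j,\qquad\lambda_{j+1}\rho_{j+1}^2\le\lambda_j\rho_j^2,
\qquad\sum_j\delta_j<\infty,\qquad\sum_j\delta_j\psi(4c\lambda_j)=\infty,
\label{lev1}\\
\sum_j\min(\lambda_jr,\delta_j)\le3\omega(r)\quad\text{for all }r>0.\label{lev2}
\end{gather}
In particular $\rho_{j+1}\le\rho_j/2$.
\end{lemma}

\begin{proof}
For $k\ge0$, let $d_k$ be the integral of $\omega'$ over
$\{4^k\le\omega'<4^{k+1}\}$, rounded down to a power of $2$ if it is not zero.
Then $\sum d_k<\infty$ and $\sum d_k\psi(c4^{k+1})=\infty$. Given $r>0$, the
indices with $4^k\le\omega'(r)$ satisfy
$\sum4^kr\le\frac43r\omega'(r)\le\frac43\omega(r)$. The other indices satisfy
$\sum d_k\le\int_0^r\omega'=\omega(r)$. So $\sum\min(4^kr,d_k)\le3\omega(r)$.

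Call $k$ good if $d_k>0$ and $2^{-k}d_k\ge2^{-i}d_i$ for all $i>k$. If $d_k>0$, an
index $i\ge k$ maximizing $2^{-i}d_i$ is good, and $d_k\le2^{k-i}d_i$. Since
$\psi$ is nondecreasing,
\[
\sum_kd_k\psi(c4^{k+1})\le2\sum_{i\text{ good}}d_i\psi(c4^{i+1}).
\]
Let $(\lambda_j,\delta_j)$ enumerate the pairs $(4^k,d_k)$ with $k$ good. For
these pairs $\lambda_j\rho_j^2=(2^{-k}d_k)^2$, which is nonincreasing.
\end{proof}

\begin{lemma}\label{block}
There are constants $C_*$ and $\pi_0>0$ with the following property. For all
$N,\Lambda,\eta>0$ there are $\theta\in(0,\eta)$ and a smooth function $\Phi$ on
$\R^2$, $1$-periodic in $x$, such that
\[
\|\Phi\|\le\eta,\qquad[\Phi]\le C_*,\qquad\cL\Phi\ge0,\qquad
\Phi_x(t,\cdot)=0\ \text{ for }t\notin[0,\theta],
\]
and, for every $x$,
\[
\PP\Bigl(\int_0^\theta\bigl(f(|\Phi_x|/2)1_{\{|\Phi_x|\ge\Lambda\}}\bigr)
(s,x+W_s)\,ds\ge N\Bigr)\ge\pi_0 .
\]
\end{lemma}

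\begin{proof}
In this proof $C$, $c_0$ and $c_1$ are absolute constants. Discarding finitely
many terms in Lemma \ref{levels}, we may assume that
$\varepsilon:=\sum_{j\ge0}\delta_j$ is as small as we like, that
$\lambda_0\ge1$ and $8c\lambda_0\ge\Lambda$, and that $\ell:=4\rho_0\le1$. Then
$1/\ell$ is an integer. Once $\varepsilon$ is fixed, we can choose $J\ge1$ to make
\[
H:=\sum_{j=1}^J\delta_j\psi(4c\lambda_j)
\]
as large as we like.

\medskip
\emph{Step 1: a Cantor set of times.} We define sets $E_j$, each a union of dyadic
intervals of length $\rho_j^2$, starting from $E_0=\R$. Cut $E_j$ into dyadic
cells of length $\rho_{j+1}^2\lambda_{j+1}/\lambda_j$, which is at most $\rho_j^2$
by (\ref{lev1}). The set $E_{j+1}$ consists of the first subinterval of length
$\rho_{j+1}^2$ in each cell.

The densities $\nu_j=\lambda_j1_{E_j}$ are $\rho_0^2$-periodic with mean
$\lambda_0$. For $i\ge j$, the density $\nu_i$ gives mass
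$\lambda_{j+1}\rho_{j+1}^2$ to every cell of $E_j$, and mass $\lambda_j\rho_j^2$
to each of the intervals of length $\rho_j^2$ that make up $E_j$.

Let $i\le J$. An interval of length $s$ has $\nu_i$-mass at most $\lambda_is$. By
counting cells, this mass is also at most
$\lambda_js+2\lambda_{j+1}\rho_{j+1}^2$ for each $j<i$. Choosing $j$ according to
the position of $s$ among the numbers $\rho_j^2$, we find that it is at most
$\lambda_0s+2\sum_{j=1}^J\lambda_j\min(s,\rho_j^2)$. Consequently, for every
function $k\ge0$ whose superlevel sets are intervals,
\begin{equation}
\int k\,\nu_i\le\lambda_0\int k+2\sum_{j=1}^J\lambda_j\int_0^\infty
\min\bigl(|\{k>a\}|,\rho_j^2\bigr)\,da . \label{cake}
\end{equation}

\emph{Step 2: its caloric extension.} For $x,s>0$ let
$k_x(s)=x(2\pi s^3)^{-1/2}e^{-x^2/2s}$. This is a unimodal probability density in
$s$. It satisfies $k_x\le x^{-2}$, $\partial_sk_x=\frac12\partial_x^2k_x$ and
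$|\partial_sk_x|\le Cx^{-2}k_{x/2}$. The function
\[
Q(t,x)=\int_0^\infty k_x(s)\,\nu_J(t+s)\,ds
\]
is bounded, nonnegative and smooth for $x>0$, and $\cL Q=0$. By (\ref{cake}), for
$0<x\le2\rho_0$,
\[
Q(t,x)\le\bar Q(x):=4\sum_{j=0}^J\lambda_j\min(1,\rho_j^2/x^2).
\]
The function $\bar Q$ is nonincreasing, and (\ref{lev2}) gives
\begin{equation}
\int_0^r\bar Q\le8\sum_j\min(\lambda_jr,\delta_j)
\le\min\{24\,\omega(r),\,8\varepsilon\}. \label{Qint}
\end{equation}
It follows that $|Q_t(t,x)|\le Cx^{-2}\bar Q(x/2)\le C\omega(x)x^{-3}$ for
$x\le2\rho_0$.

We need two more bounds. By periodicity, an interval of length $s$ has
$\nu_J$-mass at most $\lambda_0(s+\rho_0^2)$. Integrating over the superlevel sets
of $k_x$, we get
\begin{equation}
Q(t,x)\le2\lambda_0\qquad\text{for }x\ge\rho_0. \label{Qfar}
\end{equation}
Next, $k_x(s)\ge c_0\rho^{-2}$ when $\rho^2\le s\le5\rho^2$ and
$\rho/4\le x\le2\rho$, for some $c_0>0$. So, if $[a,a+\rho_j^2)$ is one of the
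intervals that make up $E_j$, with $j\le J$, then
\begin{equation}
Q\ge c_0\lambda_j\quad\text{on }
[a-4\rho_j^2,\,a-\rho_j^2]\times[\rho_j/4,\,2\rho_j]. \label{Qlow}
\end{equation}

\emph{Step 3: a primitive in $x$.} Take a smooth $\zeta$ with values in $[0,1]$,
equal to $1$ on $[0,\rho_0]$ and to $0$ beyond $3\rho_0/2$, with
$|\zeta'|\le C/\rho_0$ and $|\zeta''|\le C/\rho_0^2$. Define
\[
v(t,x)=-\int_{|x|}^{2\rho_0}\zeta(y)Q(t,y)\,dy\qquad(|x|\le2\rho_0),
\]
and extend $v$ with period $\ell$ in $x$. By (\ref{Qint}), $\|v\|\le8\varepsilon$
and $|v(t,x)-v(t,y)|\le24\,\omega(|x-y|)$. Since $\omega(y)/y$ is nonincreasing,
\[
|v(t+r^2,x)-v(t,x)|\le\int_0^r\bar Q+Cr^2\int_r^\infty\omega(y)y^{-3}dy
\le C\omega(r).
\]
Hence $[v]\le C$.

For $0<x<2\rho_0$, two integrations by parts and the equation $\cL Q=0$ give
\[
\cL v=\zeta'Q+\frac12\int_x^{2\rho_0}\zeta''Q\,dy .
\]
By (\ref{Qfar}), $\cL v\ge-C\lambda_0/\rho_0$ away from $x\in\ell\mathbb Z$. Near
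$x=0$, the function $v$ is the uniform limit, as $a\downarrow0$, of $v(t,|x|+a)$.
These functions are piecewise smooth, and their $x$-derivative jumps upwards at
$0$. So $\cL v\ge-C\lambda_0/\rho_0$ on $\R^2$ in the sense of distributions.

Let $V$ be the convolution of $v$ with a smooth probability density supported in
$\{|t|\le\rho_J^2,\ |x|\le\rho_J/4\}$. Then $V$ is smooth and satisfies the same
three bounds as $v$. By (\ref{Qlow}), for $1\le j\le J$,
\[
V_x\ge c_0\lambda_j\quad\text{on }
D_j:=(E_j-3\rho_j^2)\times\bigl([\rho_j/2,\rho_j)+\ell\mathbb Z\bigr).
\]
The sets $D_j$ are pairwise disjoint, because $\rho_{j+1}\le\rho_j/2$.

\medskip
\emph{Step 4: localization in time.} Let $m=\lceil\varepsilon/\delta_0\rceil$,
$\theta_0=m\rho_0^2$ and $\theta=3\theta_0$. Then
\[
\varepsilon\le m\delta_0=\theta_0\lambda_0/\rho_0\le2\varepsilon ,
\]
and in particular $\theta\le6\varepsilon$. Take a smooth $\chi(t)$ with values in
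$[0,1]$, supported in $(0,\theta)$ and equal to $1$ on $[\theta_0,2\theta_0]$,
with $|\chi'|\le C/\theta_0$. Then $\cL(\chi V)\ge-C\lambda_0/\rho_0$, and
$\cL(\chi V)=0$ for $t\notin(0,\theta)$. So there is a smooth function $\chi_1(t)$
with $0\le\chi_1'\le C\lambda_0/\rho_0$ and $\|\chi_1\|\le C\varepsilon$ such that
$\cL(\chi V+\chi_1)\ge0$. We set
\[
\Phi=\frac{8c}{c_0}\,(\chi V+\chi_1).
\]
Over a time $r^2$, the increments of $\varepsilon\chi$ and of $\chi_1$ are at most
$C\min(\lambda_0r^2/\rho_0,\varepsilon)$. This is at most $C\omega(r)$ by
(\ref{lev2}), since $\lambda_0r\le3\omega(r)$ for $r\le\rho_0$ and
$\varepsilon\le3\omega(\rho_0)$. Thus $[\Phi]\le C_*$, where $C_*$ depends only on
$c$. For small $\varepsilon$ we also have $\|\Phi\|\le\eta$ and $\theta<\eta$.

\medskip
\emph{Step 5: the integral along the path.} Put
\[
\varphi=\sum_{j=1}^J\lambda_j^2\psi(4c\lambda_j)1_{D_j},\qquad
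G=\int_{\theta_0}^{2\theta_0}\varphi(s,x+W_s)\,ds .
\]
On $D_j$, for $\theta_0\le s\le2\theta_0$, we have
$\Phi_x\ge8c\lambda_j\ge\Lambda$. So the integral in the statement is at least
$16c^2G$.

The density of $x+W_s$ modulo $\ell$ is at most $1/\ell+s^{-1/2}$. For
$s\ge\rho_0^2=\ell^2/16$ it is at least $c_1/\ell$, for some $c_1>0$. The lower
bound and the periodicity of $\nu_j$ give
\[
\E G\ge\frac{c_1}{\ell}\sum_{j=1}^J\frac{\delta_j}2\,\psi(4c\lambda_j)\,
\lambda_0\theta_0=\frac{c_1}8\,Hm\delta_0\ge\frac{c_1}8\,H\varepsilon .
\]
Now apply (\ref{cake}) to translates of $s^{-1/2}1_{(0,\theta_0]}(s)$. For every
$t$ and $j\le J$,
\[
\int_0^{\theta_0}\nu_j(t+s)\Bigl(\frac1\ell+s^{-1/2}\Bigr)ds
\le\frac{m\delta_0}4+2\sqrt m\,\delta_0+4\varepsilon\le10\,\varepsilon .
\]
Therefore $\E\int_0^{\theta_0}\varphi(t+s,y+W_s)\,ds\le5H\varepsilon$ for all
$(t,y)$. By the Markov property, $\E G^2\le10H\varepsilon\,\E G$. The
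Paley--Zygmund inequality yields
\[
\PP\bigl(G\ge c_1H\varepsilon/16\bigr)\ge\frac{(\E G)^2}{4\,\E G^2}
\ge\frac{c_1}{320}=:\pi_0 .
\]
It remains to choose $J$ so that $c^2c_1H\varepsilon\ge N$.
\end{proof}

We now pass to strict subsolutions. Put $f_0=f/C_0$ and
\[
\mathcal S(w)=\cL w+f_0(|w_x|)-C_0 .
\]
Let $w_0(t,x)=(C_0+1)t$ on $[0,T]\times\R$, and let $C^*=C_*+[w_0]+1$. Denote by
$\mathcal K$ the set of smooth functions $w$ on $[0,T]\times\R$, $1$-periodic in
$x$, such that $\mathcal S(w)>0$, $[w]<C^*$ and $w(T,\cdot)$ is constant. Then
$w_0\in\mathcal K$.

Two observations will control the seminorm. Both follow from
$\omega(r)/r\to\infty$, by treating small and large distances separately.
\begin{enumerate}
\item[(a)] If functions $\Psi_i$ on $[0,T]\times\R$ tend uniformly to $0$ and have
bounded Lipschitz constants, then $[\Psi_i]\to0$.
\item[(b)] If $w\in\mathcal K$, $\Psi_i\to0$ uniformly and
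$\limsup_i[\Psi_i]\le C_*$, then $[w+\Psi_i]<C^*$ for large $i$. Indeed, the
difference quotients of $w$ are at most $\frac12$ at distances below some $r_0$,
and those of $\Psi_i$ tend uniformly to $0$ at distances above $r_0$.
\end{enumerate}

\begin{lemma}\label{insert}
Let $w\in\mathcal K$, $0<a<a'<T$ and $N,\eta>0$. There are $\tilde w\in\mathcal K$
with $\|\tilde w-w\|\le\eta$, and finitely many disjoint deterministic intervals
$(s_i,s_i']\subset[a,a']$, such that for every $x$, with $X_s=x+W_s-W_a$,
\[
\PP\Bigl(\sum_i\bigl(\tilde w(s_i',X_{s_i'})-\tilde w(s_i,X_{s_i})\bigr)\ge N\Bigr)
\ge\frac{\pi_0}2 .
\]
\end{lemma}

\begin{proof}
Take $\Phi$ and $\theta$ from Lemma \ref{block}, with the parameters
$6C_0(N+2)$, $\Lambda=2\|w_x\|+1$ and a small $\eta_1<a'-a$. Let
$C_w=\|\cL w\|+C_0+1$. Choose a smooth $\chi_2(t)$ with $0\le\chi_2'\le C_w$,
$\chi_2'=C_w$ on $[a,a+\theta]$ and $\|\chi_2\|\le3C_w\theta$. Set
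\[
\hat w(t,x)=w(t,x)+\Phi(t-a,x)+\chi_2(t).
\]
Outside $[a,a+\theta]$ we have $\hat w_x=w_x$, so
$\mathcal S(\hat w)\ge\mathcal S(w)>0$. On $[a,a+\theta]$,
\[
\mathcal S(\hat w)\ge1+f_0(|\hat w_x|)\ge
1+\bigl(f_0(|\Phi_x|/2)1_{\{|\Phi_x|\ge\Lambda\}}\bigr)(t-a,x).
\]
By (a) and (b), we can fix $\eta_1$ so that $\hat w\in\mathcal K$ and
$\|\hat w-w\|\le\eta/2$.

The function $\mathcal S(\hat w)$ is continuous, periodic and positive. So there
is a smooth $\varphi$, $1$-periodic in $x$, with
$0\le\varphi\le\mathcal S(\hat w)/2$, $\varphi(T,\cdot)=0$, and
$\varphi\ge\mathcal S(\hat w)/3$ on $[a,a+\theta]$. For every $x$,
\begin{equation}
\PP\Bigl(\int_a^{a+\theta}\varphi(s,X_s)\,ds\ge2(N+2)\Bigr)\ge\pi_0 .
\label{gain}
\end{equation}

Let $\vartheta\in(0,\frac12)$. Choose a smooth $1$-periodic function $P$ with
$P'\ge-1$, $P(0)=0$ and $P(\vartheta)=1-\vartheta$. It suffices to let $P'+1$ be,
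on $[0,1]$, a probability density supported in $(0,\vartheta)$. For a large
integer $M$ put $\Delta=\theta/M$ and
\[
\tilde w(t,x)=\hat w(t,x)+\Delta\,P\Bigl(\frac{t-a}\Delta\Bigr)\varphi(t,x).
\]
As $M\to\infty$ with $\vartheta$ fixed, $\tilde w_x\to\hat w_x$ and
$\cL\tilde w\ge\cL\hat w-\varphi-o(1)$, uniformly. Hence
$\mathcal S(\tilde w)\ge\mathcal S(\hat w)/2-o(1)$. Together with (a), this shows
that $\tilde w\in\mathcal K$ and $\|\tilde w-w\|\le\eta$ for large $M$.

Let $s_i=a+i\Delta$ and $s_i'=s_i+\vartheta\Delta$ for $0\le i<M$. The sum in the
statement equals
\[
\sum_i\bigl(\hat w(s_i',X_{s_i'})-\hat w(s_i,X_{s_i})\bigr)
+(1-\vartheta)\,\Delta\sum_i\varphi(s_i',X_{s_i'}).
\]
The intervals have total length $\vartheta\theta$. By It\^o's formula, the first
term has $L^2$ norm at most $C\sqrt\vartheta$, where $C$ depends on $\hat w$ but
not on $M$ or $x$. Fix $\vartheta$ so that this term exceeds $1$ in absolute value
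with probability at most $\pi_0/4$. As $M\to\infty$, the second term converges in
probability to $(1-\vartheta)\int_a^{a+\theta}\varphi(s,X_s)\,ds$, uniformly in
$x$. For large $M$, the error exceeds $1$ with probability at most $\pi_0/4$. The
claim now follows from (\ref{gain}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonex}]
List the intervals $[a,a']\subset(0,T)$ with rational endpoints in a sequence in
which each appears infinitely often. Define $w_m\in\mathcal K$ from $w_{m-1}$ by
Lemma \ref{insert}, using the $m$-th interval and $N=m+1$. Let $M_m$ be the number
of intervals $(s_i,s_i']$ obtained at this step, and let $\Xi_m$ be the indicator
of their union. Choose the successive values of $\eta$ so small that $w_m$
converges uniformly to a function $w$ with $\|w-w_m\|\le1/(2M_m)$ for all $m$.

Then $[w]\le C^*$ and $w(T,\cdot)$ is constant. Subtracting this constant from $w$
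and from every $w_m$, we may assume that $w(T,\cdot)=0$. We put
$h'(t,x)=w(t,x_1)$, and likewise regard $w_m$ as a function on $[0,T]\times\R^d$.

\medskip
(i) Let $\hat U=U_{\cdot\wedge\tau_2}-U_{\cdot\wedge\tau_1}$. Choose a rational
$a\in(t,T)$ such that the event $E=\{\tau_1\le a<\tau_2\}\in\mathcal F_a$ has
positive probability. Then choose a rational $a'\in(a,T)$ with
$\PP(E\cap\{\tau_2<a'\})\le\pi_0\PP(E)/4$. Suppose that the $m$-th interval is
$[a,a']$. Replacing $w_m$ by $w$ changes the sum in Lemma \ref{insert} by at most
$1$. So the Markov property gives
$\PP(\int\Xi_m\,dU\ge m\mid\mathcal F_a)\ge\pi_0/2$, the integral being a finite
sum of increments. Therefore
\[
\PP\Bigl(\int\Xi_m\,d\hat U\ge m\Bigr)\ge\pi_0\PP(E)/4
\]
for infinitely many $m$. For a semimartingale, the integrals of elementary
integrands bounded by $1$ are bounded in probability. Thus $\hat U$ is not a
semimartingale.

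\medskip
(ii) Suppose that $(Y,Z,K^\pm)$ solves (\ref{R}). Put $\bar Y_s=w_m(s,X_s)$ and
$\bar Z_s=Dw_m(s,X_s)$. Then $(\bar Y,\bar Z,0,0)$ solves the RBSDE with generator
$-\cL w_m(s,X_s)$, terminal value $\bar Y_T$ and barriers $\bar Y-1$ and $\bar Y$.
Let $\beta_m=\min\mathcal S(w_m)>0$. By (\ref{lower}),
\[
-\cL w_m(s,X_s)-F(s,X_s,Y_s,Z_s)\le f_0(|\bar Z_s|)-f_0(|Z_s|)-\beta_m
\le C_m|\bar Z_s-Z_s| .
\]
The last inequality holds for some constant $C_m$, because $f_0$ is continuous and
nonnegative and $\bar Z$ is bounded. Lemma \ref{comp} gives
$w_m(s,X_s)\le Y_s+(1+T)\|w_m-w\|$. In the limit $U\le Y$, so $Y=U$. Since $Y$ is
a semimartingale, this contradicts (i).

\medskip
(iii) For the Lipschitz data $(w_m(T,\cdot),w_m-1,w_m)$, the pair
$(\bar Y,\bar Z)$ solves (\ref{R}) with $K^+=0$ and
\[
dK^-_s=\bigl(\cL w_m(s,X_s)+F(s,X_s,\bar Y_s,\bar Z_s)\bigr)ds\ge0 .
\]
The value function of these data is therefore $w_m$. By Proposition \ref{value},
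$u=\lim w_m=h'$.
\end{proof}

\section{Applications}

We return to the game of the introduction. Let $1<q<2$ and $p=q/(q-1)$. Let
$B\subset\R^d$ be compact and nonempty, and let $X_s=x+W_s-W_t$. The maximizer
chooses a bounded progressively measurable $\R^d$-valued process $\alpha$ and a
stopping time $\tau_1\in[t,T]$. The minimizer chooses a progressively measurable
$B$-valued process $\beta$ and a stopping time $\tau_2\in[t,T]$. The controls act
by a change of measure: $\E^{\alpha,\beta}$ is the expectation under the Girsanov
measure for which $W$ has drift $\alpha+\beta$ on $[t,T]$. The payoff is
\[
\Gamma(\alpha,\tau_1;\beta,\tau_2)=\E^{\alpha,\beta}\Bigl[\mathcal R(\tau_1,\tau_2)
-\int_t^{\tau_1\wedge\tau_2}\frac{|\alpha_s|^q}q\,ds\Bigr],
\]
where
\[
\mathcal R(\tau_1,\tau_2)=h(\tau_1,X_{\tau_1})1_{\{\tau_1\le\tau_2,\ \tau_1<T\}}
+h'(\tau_2,X_{\tau_2})1_{\{\tau_2<\tau_1\}}+g(X_T)1_{\{\tau_1=\tau_2=T\}} .
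\]
The associated generator is $F(z)=|z|^p/p+\min_{\beta\in B}\beta\cdot z$. It
satisfies (H3) and (\ref{lower}) with $\psi(r)=1+r^{p-2}$ and a suitable $C_0$.

\begin{proposition}
For all data satisfying (H2), the game has a value:
\[
\sup_{(\alpha,\tau_1)}\inf_{(\beta,\tau_2)}\Gamma
=\inf_{(\beta,\tau_2)}\sup_{(\alpha,\tau_1)}\Gamma=u(t,x).
\]
Let $0<\gamma\le1$.
\begin{enumerate}
\item[(i)] If $\gamma>2-q$ and the data are $\gamma$-H\"older in $x$, uniformly in
$t$, then the value process $u(s,X_s)$ is a semimartingale and solves (\ref{R}).
\item[(ii)] If $\gamma\le2-q$, there are data with $g=0$ and $h'-h=1$,
$\gamma$-H\"older in $x$ and $\gamma/2$-H\"older in $t$, for which the value
process is nowhere a semimartingale, whatever the starting point $(t,x)$ with
$t<T$.
\end{enumerate}
\end{proposition}

\begin{proof}
For Lipschitz data we use the verification argument of \cite{HL}. Let
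$(Y,Z,K^\pm)$ be the solution with bounded $Z$. Put $\alpha^*=|Z|^{p-2}Z$, and let
$\beta^*$ be a measurable minimizer of $\beta\cdot Z$ over $B$. Let $\tau_1^*$ and
$\tau_2^*$ be the first times at which $Y$ meets the lower and the upper barrier
respectively, or $T$ if there is no such time.

Under $(\alpha,\beta^*)$, Young's inequality shows that
$Y_s-\int_t^s|\alpha_r|^q/q\,dr$ is a supermartingale up to $\tau_2^*$. Moreover
$\mathcal R(\tau_1,\tau_2^*)\le Y_{\tau_1\wedge\tau_2^*}$. Under
$(\alpha^*,\beta)$, the process $Y_s-\int_t^s|\alpha^*_r|^q/q\,dr$ is a
submartingale up to $\tau_1^*$, and
$\mathcal R(\tau_1^*,\tau_2)\ge Y_{\tau_1^*\wedge\tau_2}$. Hence
\[
\Gamma(\alpha,\tau_1;\beta^*,\tau_2^*)\le u(t,x)\le
\Gamma(\alpha^*,\tau_1^*;\beta,\tau_2).
\]
The upper value, the lower value and $u$ all depend continuously on the data in
the supremum norm. So the identity extends to all data in (H2).

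Finally $\frac{p-2}{p-1}=2-q$. Assertions (i) and (ii) follow from Theorems
\ref{exist} and \ref{nonex} and Remark \ref{examples}(a).
\end{proof}

\begin{remark}\rm
The barriers of Theorem \ref{nonex} depend on time, and this is used in the
construction. We do not determine the threshold for time-independent barriers. Nor
do we know whether Theorem \ref{exist} extends to a volatility that depends on the
state.
\end{remark}

\end{document}
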